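# The Exact Exponential Complexity of Learning Tree Structured Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Jaakkola showed that it is NP-hard to fit a tree structured potential game to observed equilibria under max-margin constraints. Their reduction gives each of the $n$ players $n+1$ strategies and relies on contexts. We show that the problem is NP-complete with two strategies and no contexts. We then determine its complexity under the Exponential Time Hypothesis for every fixed number of strategies and every fixed range of contexts. The optimal running time is $2^{\Theta(n)}$ when the players are binary and no context outweighs the margin. In all other cases it is $2^{\Theta(n\log n)}$, the order of an exhaustive search over trees. When the number of strategies is unrestricted, the Strong Exponential Time Hypothesis excludes time $n^{(1-\epsilon)n}$, even without contexts.

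## 1 Introduction

Max-margin methods for structured prediction [1; 2] fit a score under which each observed configuration beats all the alternatives. Data produced by strategic agents call for a weaker requirement, namely that no single agent gains by deviating. In a *potential game* [3], the configurations with this property are the local maxima of one function. If the game is also graphical [4], its graph tells us who interacts with whom.

Garg and Jaakkola [5] proposed learning such a potential when the graph is an unknown tree. They showed that the task is NP-hard and developed an approximate method for it. The hard instances are far from the data that motivate the model. They have strategy sets that grow with the number of players, and they use contexts to fix the parameters. The voting records analyzed in [5] are binary and have no contexts.

NP-hardness also says little about the cost of exact learning. Each of the $n^{n-2}$ trees can be tested with one linear program. Many hard problems over trees and permutations admit dynamic programs that reduce such a search to $2^{O(n)}$ steps, and one might hope for the same here.

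We settle both issues. Hardness persists for binary players without contexts, and a single exponential algorithm exists in that case. Under standard hypotheses, no such algorithm exists once we allow a third strategy, or contexts that exceed the margin by any fixed amount. With many strategies, even the leading constant in the exponent of exhaustive search is optimal.

## 2 Setting

We follow the model of [5]. Each player $i\in[n]$ has a finite strategy set $\mathcal Y_i$, two of whose elements are named $0$ and $1$. A context $x$ lists a rational bias $x_i(a)$ for every player $i$ and strategy $a$. A tree $T$ on $[n]$ and real parameters $\theta$ define the potential

$$f(y;x,T,\theta)=\sum_{ij\in T}\theta_{ij}(y_i,y_j)+\sum_i\theta_i(y_i)+\sum_i x_i(y_i).$$

We call a training set $S=\{(x^m,y^m)\}_{m=1}^M$ *realizable* if some $T$ and $\theta$ satisfy

$$f(y^m;x^m,T,\theta)\ \ge\ f(y^m_{-i},a;x^m,T,\theta)+1\qquad\text{for all } m,\ i,\ a\ne y_i^m. \tag{1}$$

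The margin $1$ is the Hamming loss of a unilateral deviation. By moving terms into the node parameters, we may assume that the edge tables are *normalized*, meaning that $\theta_{ij}(0,\cdot)=\theta_{ij}(\cdot,0)=0$.

Let $\mathrm{TPG}(q,c)$ be the problem of deciding realizability when every player has at most $q$ strategies and every bias lies in $[0,c]$. The case $c=0$ is *context-free*. There, scaling $\theta$ shows that (1) just asks for every $y^m$ to be a strict Nash equilibrium, so the choice of loss is immaterial.

The notation $O^*$ hides factors polynomial in the input length. The Exponential Time Hypothesis (ETH) states that, for some $\eta>0$, 3-SAT on $N$ variables has no $O^*(2^{\eta N})$ algorithm. The strong version (SETH) states that there is no $\eta>0$ such that $k$-SAT has an $O^*(2^{(1-\eta)N})$ algorithm for every $k$ [6; 7].

Other work on learning games from equilibria [8; 9] makes statistical assumptions and does not constrain the graph to be a tree. Qiu et al. [10] prove NP-completeness of fitting a binary threshold system on a tree. Their edges are unweighted, their thresholds equal two, and their data are transitions. Here the parameters are free and only equilibria are observed.

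The main text contains the statements and the ideas. Complete proofs are in the Supplementary.

## 3 The Complexity of Learning Tree Structured Potential Games

The closest earlier result is Theorem 1 of [5], which asserts NP-hardness when strategies and contexts are unrestricted. It builds on hardness results for global margin constraints by Sontag et al. [11] and Meshi et al. [12]. The reductions in [5; 12] start from the bounded-degree spanning tree problem on $n$ vertices. That problem is solvable in time $2^{O(n)}$, so they cannot give a superexponential bound. We know of no later improvement for the constraints (1).

**Theorem 1.** *Fix an integer $q\ge2$ and a rational $c\ge0$. Then $\mathrm{TPG}(q,c)$ is NP-complete, and the following hold.*

*(a) If $q=2$ and $c\le1$, it can be solved in time $O^*(6^n)$. Under ETH it cannot be solved in time $O^*(2^{o(n)})$.*

*(b) If $q\ge3$ or $c>1$, it can be solved in time $O^*(n^{n-2})$. Under ETH it cannot be solved in time $O^*(2^{o(n\log n)})$.*

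### 3.1 A dynamic program for binary players

For binary players, a normalized table is a single weight $w_{ij}=\theta_{ij}(1,1)$. Writing $b_i=\theta_i(1)-\theta_i(0)$, the constraints on player $i$ become

$$(2y_i^m-1)\Big(b_i+\sum_{j:\,ij\in T}w_{ij}y_j^m\Big)\ \ge\ 1-x_i^m(y_i^m)+x_i^m(1-y_i^m)\qquad\text{for all }m. \tag{2}$$

If $c\le1$, the right side is nonnegative, so any solution of (2) can be scaled up. On a tree, it then suffices for neighbors to agree on the *sign* of their common weight.

A *signed set* is a set of players, each marked $+$, $0$ or $-$. Player $i$ *accepts* a signed set $A$ if (2) is solvable with neighborhood $A$ and weights of the marked signs. Algorithm 1 looks for a signed tree in which every player accepts its neighborhood. The recursion over subsets is a standard device in structure learning (see, e.g., [13]).

---

**Algorithm 1** Deciding $\mathrm{TPG}(2,1)$

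1. For each player and signed set, decide acceptance by linear programming.
2. In order of increasing $|U|$, fill in two Boolean tables. Here $v\notin U$, $j\in U$, $\sigma$ is a sign, and $A,A'$ are signed subsets of $U$.
   - $F(v,U,\emptyset)$ is true iff $U=\emptyset$.
   - If $(j,\sigma)$ is the first element of $A$, then
   $$F(v,U,A)=\bigvee_{U'\subseteq U:\ U'\cap A=\{j\}}G(v,j,\sigma,U')\wedge F(v,U\setminus U',A\setminus\{j\}).$$
   - $\displaystyle G(v,j,\sigma,U)=\bigvee_{A'\subseteq U\setminus\{j\}}[\,j\text{ accepts }A'\cup\{(v,\sigma)\}\,]\wedge F(j,U\setminus\{j\},A').$
3. Answer yes iff player $1$ accepts some $A$ for which $F(1,[n]\setminus\{1\},A)$ is true.

---

### 3.2 When exhaustive search is unavoidable

Signs stop being sufficient when contexts fix an absolute scale, or when an edge carries several numbers whose ratios matter. To exploit this, we encode a formula on $N$ variables with $O(N/\log N)$ players. The examples force the tree to contain a star, whose leaves we call hubs. The learner must attach further players to the hubs, and each such choice encodes $\Theta(\log N)$ bits. Each hub checks part of the formula and reports one rational number. A single equation at the center then checks that the hubs are consistent.

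Several ingredients have precedents. Lokshtanov, Marx and Saurabh [14] developed lower bounds of this order. Socała [15] compressed variable occurrences into two matchings whose weights must be equal, and Cygan et al. [16] guess multiplicities in order to obtain a bijection. Wojtczak [17] used prime denominators to pack many equations into one.

The difficulty here is that the data contain no large numbers, and in the context-free case they express only strict homogeneous inequalities with coefficients $0,\pm1$. Repeated doubling would spend one player per bit and lose the logarithmic factor. We use affine planes to gain $\Theta(\log N)$ bits per player, in the spirit of the large-weight constructions of Håstad [18] and Alon and Vu [19].

With larger strategy sets, almost every player can encode a choice. This gives the exact constant in the exponent.

**Theorem 2.** *Under SETH, there is no $\epsilon>0$ for which realizability can be decided in time $O^*(n^{(1-\epsilon)n})$ when the strategy sets are part of the input. This holds even for context-free training sets.*

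## Discussion

The optimal running times, under the stated hypotheses and up to polynomial factors, are as follows.

| Strategies | $0\le c\le1$ | $c>1$ |
|---|---|---|
| $q=2$ | $2^{\Theta(n)}$ | $2^{\Theta(n\log n)}$ |
| fixed $q\ge3$ | $2^{\Theta(n\log n)}$ | $2^{\Theta(n\log n)}$ |
| unrestricted | $n^{(1-o(1))n}$ | $n^{(1-o(1))n}$ |

The minimum unregularized hinge loss is zero exactly on realizable sets. The lower bounds therefore also apply to approximating that loss within any factor.

The results also identify the source of the cost. The first phase of the method in [5] lets the two ends of an edge use different tables. Feasibility of that relaxation can be decided in time $O^*(2^{O(n)})$ for all $q$ and $c$, by running Algorithm 1 without signs. The extra logarithm in the exponent thus comes from requiring a common potential.

We have not determined the best base in Theorem 1(a), or the best constant in the exponent for fixed $q$ in Theorem 1(b). Our bounds concern the worst case, and data sampled from best response dynamics may be easier.

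---

# Supplementary

Section A converts linear constraints into training examples. Section B compresses a formula into linear constraints. Sections C and D prove the theorems.

## A From linear tests to equilibria

Every example constrains all the players at once. Our first lemma lets us constrain one player at a time.

A *design* consists of a tree $K$ on a set of *core* players, a set of binary players called *switches*, and a list of *banks*. A bank has an *owner* $v$, which is a core, an ordered pair $(a^+,a^-)$ of distinct strategies of $v$, and a list of *tests* $(y,\sigma,t)$. Here $\sigma\in\{+,-\}$, $t\le1$ is rational, and $y$ is a profile of the cores and switches with $y_v=a^\sigma$. When describing a test we leave $y_v$ implicit, and unmentioned players play $0$.

A *solution* attaches each switch as a leaf to one core, and puts a normalized table on each edge of the resulting tree, so that:

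- **(D1)** $\theta_{vv'}(1,1)\ge2$ for all $vv'\in K$.
- **(D2)** Each bank has a real *offset* $b$ such that all its tests satisfy $\sigma\,(b+\Delta(y))\ge t$, where
$$\Delta(y)=\sum_{j\text{ adjacent to }v}\big[\theta_{vj}(a^+,y_j)-\theta_{vj}(a^-,y_j)\big].$$

A solution is *self-enforcing* if the following holds for every switch $i$, with $v$ the core it is attached to. There are $a_i\notin\{0,1\}$ and $\Lambda\ge2$ such that $\theta_{vi}(a,1)=\Lambda\,\mathbb I[a=a_i]$, and in every test of the design, $y_i=1$ iff $y_v=a_i$.

**Lemma 1.** *Consider a design with $\kappa$ cores, $s$ switches, $\beta$ banks and at most $q$ strategies per player. The following training sets, with at most $q$ strategies per player, can be built in time polynomial in $q$ and the size of the design.*

*(i) A set on $2s+O(\kappa+\beta/q)$ players that is realizable iff the design has a solution. Each bias is $0$ or equals $1-t$ for some test.*

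*(ii) If all tests have $t=1$, a context-free set on $s+O(\kappa+\beta/q)$ players. If it is realizable, the design has a solution. If the design has a self-enforcing solution, it is realizable.*

*Proof.* We begin with (i).

**Players.** Each core $v$ receives a *shadow* with the same strategy set. It also has a list of *modes*: an override mode, one mode per incident edge of $K$, and one mode per bank that it owns. If $v$ has $\mu_v$ modes, it receives $\lceil\mu_v/(q-1)\rceil$ *selectors* with $q$ strategies each. Each mode is assigned its own pair consisting of a selector and a nonzero strategy. The mode is *on* when that selector plays that strategy.

Finally, every switch, shadow and selector receives a *twin*, which copies it in all examples. Since $\sum_v\mu_v\le3\kappa+\beta$, the number of players is as claimed.

**Examples.** Apart from the twins, unmentioned players play $0$. Unmentioned biases are $0$.

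- **(E1)** Everyone plays $0$.
- **(E2)** For each switch, an example in which it plays $1$.
- **(E3)** For each core $v$, three examples: (a) $v$ and its shadow play $1$; (b) the override of $v$ is on; (c) the override of $v$ is on and its shadow plays $1$.
- **(E4)** For each $vv'\in K$, two examples in which both modes of this edge are on. In one $y_v=y_{v'}=0$, and in the other $y_v=y_{v'}=1$.
- **(E5)** For each test $(y,\sigma,t)$ of a bank owned by $v$, one example. The cores and switches play $y$, the mode of the bank is on, the shadow of every core other than $v$ copies its core, and $x_v(y_v)=1-t$.

**Realizability gives a solution.** Let $T$ and normalized $\theta$ satisfy (1). If two examples with zero contexts differ at player $i$, they also differ at a neighbor of $i$. Otherwise two of the constraints on $i$ would add up to $0\ge2$. We apply this observation four times:

- By (E1) and (E2), each switch is adjacent to its twin.
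- By (E3b) and (E3c), each shadow is adjacent to its twin.
- By (E1) and (E3a), each core is adjacent to its shadow or to the twin of that shadow.
- By (E4), $K\subseteq T$.

Since $T$ has no cycle, it has no further edges among the cores. For the same reason, a switch or shadow and its twin have at most one edge to the cores between them. In particular, no core is adjacent to the shadow pair of another core.

Attach each switch to the core adjacent to its pair, using the table on that edge. If there is no such core, attach it anywhere with a zero table.

Consider the examples of one bank, with owner $v$. The shadow pair of $v$ and all selector pairs are constant across these examples. Together with $\theta_v$, they contribute a constant $b$ to the payoff difference between $a^+$ and $a^-$. The other neighbors contribute $\Delta(y)$. The constraint against deviating to $a^{-\sigma}$ is therefore $\sigma(b+\Delta(y))+1-t\ge1$, which is (D2). In the same way, (E4) gives $b\le-1$ and $b+\theta_{vv'}(1,1)\ge1$ for some $b$, which implies (D1).

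**A solution gives realizability.** Extend the tree of the solution by attaching shadows and selectors to their cores, and twins to their originals. Set all node parameters to zero. Choose $B$ larger than $2$ plus twice the sum of the absolute values of all offsets and table entries in the solution.

The edge from a core $v$ to its shadow pays $B$ if they agree and $0$ otherwise. A selector edge pays $\phi_\mu(y_v)$ if the selector turns on mode $\mu$, and $0$ if it turns on no mode. For the override, let $\phi_\mu(a)=2B\,\mathbb I[a=0]$. For a bank with offset $b$, define $\phi_\mu$ by

$$\phi_\mu(a)+B\,\mathbb I[a=0]=\begin{cases}b&a=a^+,\\0&a=a^-,\\-B&\text{otherwise.}\end{cases}$$

For an edge mode, use the same formula with $(a^+,a^-,b)=(1,0,-1)$. Each twin edge rewards agreement by an amount so large that both of its ends satisfy (1).

It remains to check the cores. In any example, a core has at most one mode on.

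- If none is on, the core agrees with its shadow, and the reward $B$ gives the margin.
- If the override is on, the core plays $0$. This earns a reward of at least $2B$, against at most $B$ for any deviation.
- If a bank or edge mode is on, the shadow plays $0$. The penalty $-B$ excludes strategies outside $\{a^+,a^-\}$, since $1-t\ge0$. The remaining deviation is excluded by (D2) or (D1), respectively.

This proves (i).

For (ii), omit the twins of the switches and the examples (E2). A single switch still has at most one core neighbor, so realizability still gives a solution. Given a self-enforcing solution, use the construction above and set $\theta_i(1)=-1$ for each switch $i$. In every remaining example, $i$ plays $1$ exactly when its core plays $a_i$. Its margin is $\Lambda-1\ge1$ in that case and $1$ otherwise. $\square$

## B Compressing a formula

Call a linear form *simple* if its coefficients lie in $\{0,\pm1\}$. The next lemma multiplies many variables by a prime at constant amortized cost.

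**Lemma 2.** *Given a prime $p$ and $r$ real variables, one can introduce $O(r+p^2)$ new variables, each defined by an equation that sets it equal to a sum of distinct old variables, with the following property. For each old variable $z$ there is a simple form $[pz]$ in the new variables such that, if all defining equations hold within error $\eta\ge0$, then $|[pz]-pz|\le2p\eta$.*

*Proof.* Split the variables into $\lceil r/p^2\rceil$ blocks. Identify each block with points of the plane $\mathbb F_p^2$, and treat unused points as zero. For each of the $p^2+p$ lines $\ell$ in a block, introduce $s_\ell=\sum_{z\in\ell}z$. Within the block of $z$, put

$$[pz]=\sum_{\ell\ni z}s_\ell-\sum_{\ell\text{ vertical}}s_\ell .$$

The first sum counts $z$ exactly $p+1$ times and every other point once. The second counts every point once. The vertical line through $z$ cancels, leaving $2p-1$ terms with coefficients $\pm1$. $\square$

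A *hub system* has $H$ left hubs, $H$ right hubs and a set of *tokens*. Hub $h$ has a real variable $w_{h,i}$ for each token $i$, some *private* variables, and two *ports* $u_h$ and $W_h$. Each constraint has the form $\sum_{z\in A}z\ge0$ or $\sum_{z\in A}z\le0$, where $A$ is a set of variables of one hub that contains at most one port.

The system is *feasible* if we can place every token at one hub and assign the variables so that the constraints hold, $w_{h,i}=0$ unless $i$ is placed at $h$, and

$$u_h=1\ \text{ for all }h,\qquad\sum_{h\text{ left}}W_h=\sum_{h\text{ right}}W_h. \tag{3}$$

Its *size* $\nu$ is the total number of tokens, private variables and ports. Once a placement is fixed, only $\nu$ variables remain.

Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs at most three times. The sparsification lemma [7] implies that, under ETH, 3-SAT cannot be solved in time subexponential in the number of clauses. Replace the occurrences of each variable by copies linked in a cycle of implications. This shows that, under ETH, sparse formulas on $N$ variables cannot be decided in time $2^{o(N)}$.

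**Lemma 3.** *Given a sparse formula on $N$ variables, one can compute in time $2^{o(N)}$ a list of hub systems such that the formula is satisfiable iff one of them is feasible. Each has size $O(N/\log N)$ and polynomially many constraints. Every feasible assignment has $W_h\ge1$ for all $h$.*

*Proof.* We may assume that $N$ is large. Let $H=\lceil N^{1/10}\rceil$, and let $k$ be the largest power of two not exceeding $\sqrt H$.

**Digits and slots.** Distribute the variables evenly among the left hubs and the clauses evenly among the right hubs. Regard each occurrence of a variable as a wire that carries one bit between a left hub and a right hub. Each hub meets $O(N/H)$ wires.

For each left–right pair $e$, pack its wires into $r_e\ge0$ *digits* of $\log_2k$ bits, padding the last digit with free bits. A digit occupies one *slot* at each of its two hubs. After adding dummy slots, every hub has slots $1,\dots,D$, where

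$$D=O\Big(\frac N{H\log N}+H\Big)=O\Big(\frac N{H\log N}\Big).$$

The formula is satisfiable iff there are slot values $d_{h,j}\in\{0,\dots,k-1\}$ that meet two requirements:

- **(L)** At each left hub, the wires of each variable agree. At each right hub, the wires satisfy each clause. Each of these conditions involves at most three slots.
- **(G)** The two slots of each digit have the same value.

**Tokens.** For every $j\in[D]$, guess the multiset of the $2H$ values $d_{h,j}$. There are at most $(2H+1)^{kD}=2^{O(N/\sqrt H)}$ guesses, and we output one system for each. The system has $2H$ tokens of *class* $j$, labeled by the elements of the $j$th multiset.

**Constraints.** Fix distinct primes $p_e\in(k,H^3]$ for the $H^2$ pairs $e$. We describe one hub and drop its index, except on the ports. All the variables introduced below are private. Let $O_{j,d}$ abbreviate the sum of $w_i$ over the tokens of class $j$ whose label is not $d$. Impose

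$$u_h=u,\qquad g_1=\dots=g_k,\qquad g_1+\dots+g_k=u,\qquad\sum_{i\text{ of class }j}w_i=u\quad(j\in[D]), \tag{4}$$

$$O_{j,d}\ \ge\ \pm(\xi_j-g_1-\dots-g_d)\qquad(j\in[D],\ 0\le d<k). \tag{5}$$

For each condition in (L), on a set $I$ of slots, and each tuple $(d_j)_{j\in I}$ that violates it, impose

$$\sum_{j\in I}O_{j,d_j}\ \ge\ u. \tag{6}$$

For each pair $e$ containing the hub, let $j(e,l)$ be the slot of its $l$th digit. Introduce $z_{e,1},\dots,z_{e,r_e}$, and add the variables and equations of Lemma 2 for the prime $p_e$. Reading $z_{e,0}$ as zero, impose

$$[p_ez_{e,l}]=z_{e,l-1}+\xi_{j(e,l)}\quad(1\le l\le r_e),\qquad W_h=u+\sum_ez_{e,r_e}. \tag{7}$$

Each of these constraints compares a simple form with zero. The form can be chosen so that only private variables have negative coefficients, and it contains at most one port. For every private $z$, add a private $\bar z$ with $z+\bar z=0$, and replace $-z$ by $\bar z$. Writing each equation as two inequalities gives a hub system. Its size is $O(HD+Hk+H^2\cdot H^6)=O(N/\log N)$, and it has polynomially many constraints.

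**Correctness.** Suppose $u_h=1$ at every hub. By (4), each hub holds a token of each class. There are $2H$ hubs and $2H$ tokens per class, so each hub holds exactly one token of class $j$, and its variable equals $1$. Let $d_{h,j}$ be the label of that token. Then $O_{j,d}=\mathbb I[d_{h,j}\ne d]$.

It follows that (5) is equivalent to $\xi_j=d_{h,j}/k$, and that (6) is equivalent to (L). The equations (7) and those of Lemma 2 then have a unique solution, in which

$$W_h=1+\frac1k\sum_{e\ni h}\frac{Q_{h,e}}{p_e^{r_e}},\qquad Q_{h,e}=\sum_{l=1}^{r_e}d_{h,j(e,l)}\,p_e^{\,l-1}\in[0,p_e^{r_e}).$$

In particular, $W_h\ge1$. The last equation in (3) becomes

$$\sum_{e=(h,h')}\frac{Q_{h,e}-Q_{h',e}}{p_e^{r_e}}=0 .$$

The denominators are pairwise coprime, so each one divides its numerator. Each numerator is smaller than its denominator in absolute value, so all the numerators vanish. By uniqueness of base $p_e$ expansions, the equation is therefore equivalent to (G).

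Thus a feasible system yields values that satisfy (L) and (G). Conversely, given such values, take the matching guess and place the tokens accordingly. The assignment just described is then feasible. $\square$

## C Proof of Theorem 1

**Theorem 1 (restated).** *For fixed $q\ge2$ and $c\ge0$, $\mathrm{TPG}(q,c)$ is NP-complete. If $q=2$ and $c\le1$, it is solvable in time $O^*(6^n)$, and ETH excludes time $O^*(2^{o(n)})$. Otherwise it is solvable in time $O^*(n^{n-2})$, and ETH excludes time $O^*(2^{o(n\log n)})$.*

*Proof.* For a fixed tree, (1) is a linear program of polynomial size. This gives membership in NP and, by Cayley's formula, the bound $O^*(n^{n-2})$. Increasing $q$ or $c$ only adds instances. For the lower bounds it therefore suffices to treat $(2,0)$, $(2,c)$ with $c>1$, and $(3,0)$.

Below, the *weight* of a switch $i$ at a core $v$ is $\theta_{vi}(1,1)$ if $i$ is attached to $v$, and $0$ otherwise. Its *second weight* is defined in the same way from $\theta_{vi}(2,1)$. We write $\mathbf 1_A$ for the profile in which the switches in $A$ play $1$.

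**Step 1: the algorithm for $q=2$, $c\le1$.** The solutions of (2) are closed under multiplication by any $\lambda\ge1$. Acceptance can thus be tested by a linear program in which the signs are written as $w_{ij}\ge1$, $w_{ij}=0$ or $w_{ij}\le-1$.

A realizable set clearly gives a signed tree in which all players accept their neighborhoods. Conversely, take such a tree, and let $(b_i,w^i)$ be the solution that witnesses acceptance for player $i$. On each edge, $w^i_{ij}$ and $w^j_{ij}$ have the same sign. Moving outward from a root, choose $\lambda_i>0$ so that $\lambda_iw^i_{ij}=\lambda_jw^j_{ij}$ on every edge. Multiply all the $\lambda_i$ by a common factor to make them at least $1$. The scaled solutions agree across edges and satisfy (2).

By induction on $|U|$, the entry $F(v,U,A)$ is true iff some signed tree on $U\cup\{v\}$ gives $v$ the neighborhood $A$ and gives every player in $U$ an accepted neighborhood. Indeed, the recursion for $F$ splits off the branch $U'$ that contains $j$, and $G$ enumerates the children of $j$ in that branch. Hence Algorithm 1 is correct.

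The algorithm solves $n4^{n-1}$ linear programs, and the recursion for $G$ has $O^*(5^n)$ terms in total. In a term of the recursion for $F$, each player other than $v$ and $j$ has one of six roles. It lies outside $U$, or in $U'$, or in $A$ with one of three signs, or in the rest of $U$. The total time is $O^*(6^n)$.

**Step 2: hardness for $q=2$, $c=0$.** We use the standard passage from 3-SAT to set splitting. Given a formula on $N$ variables, create a switch for each of the $2N$ literals and one further switch $\bot$. Let $\mathcal F$ consist of the pairs of complementary literals and the sets $C\cup\{\bot\}$ for the clauses $C$.

There are two adjacent cores. Each owns one bank for the pair $(1,0)$, with the test $(\mathbf 0,-,1)$ and the tests $(\mathbf 1_A,+,1)$ for $A\in\mathcal F$.

In a solution, each core holds a switch from every $A\in\mathcal F$. Conversely, any such attachment becomes a solution with all edge weights $2$ and offsets $-1$. Such an attachment exists iff the formula is satisfiable, the true literals being those separated from $\bot$.

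Lemma 1(i) now gives an equivalent context-free binary instance with $4N+O(1)$ players. This proves NP-hardness and the lower bound in (a).

**Step 3: from hub systems to $q=2$, $c>1$.** Take a system of size $\nu$ from Lemma 3. Let $K$ be a star whose center $o$ is a new player and whose leaves are the hubs.

Create a switch for each token and each private variable. Its weight at hub $h$ represents the corresponding variable of $h$. A token that is attached to $o$ has weight zero at every hub, and we regard it as placed at an arbitrary hub.

Let $\delta=\min\{1,c-1\}$ and $J=\lceil2/\delta\rceil$. Give each hub $J$ further *unit* switches, whose total weight represents $u_h$. Represent $W_h$ by $\theta_{ho}(1,1)$. For any set $A$ of variables of $h$, let $y_A$ be the profile in which the players representing $A$ play $1$. For the pair $(1,0)$ at $h$, we then have $\Delta(y_A)=\sum_{z\in A}z$.

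Hub $h$ owns one bank for the pair $(1,0)$, with these tests:

- $(\mathbf 0,+,0)$ and $(\mathbf 0,-,0)$, which force $b=0$.
- $(y_A,+,0)$ for each constraint $\sum_Az\ge0$, and $(y_A,-,0)$ for each constraint $\sum_Az\le0$.
- $(\mathbf 1_{\{i\}},+,\delta)$ and $(\mathbf 1_{\{i\}},-,-\delta)$ for each unit switch $i$ of $h$, which force its weight to be $\delta$.

The center has one further switch, of weight $\zeta$. It owns one bank which, in the same way, forces $b=0$ and

$$\zeta+\sum_{h\text{ left}}W_h=0,\qquad\zeta+\sum_{h\text{ right}}W_h=0.$$

Dividing a solution by $J\delta$ gives a feasible assignment. Multiplying a feasible assignment by $J\delta\ge2$ gives a solution, where (D1) holds because $W_h\ge1$. Lemma 1(i) produces an equivalent binary instance with $O(\nu)$ players and biases in $\{0,1-\delta,1,1+\delta\}\subseteq[0,c]$.

**Step 4: from hub systems to $q=3$, $c=0$.** All tests now have $t=1$. By scaling, we may replace (D1) with $\theta_{vv'}(1,1)>0$ and (D2) with $\sigma(b+\Delta(y))>0$. A bank with just two tests $(y,+,1)$ and $(y',-,1)$ then says exactly that $\Delta(y)>\Delta(y')$. We call such a bank a *comparison*. We can afford $O(\nu)$ comparisons.

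Use the same star, and the same switches for tokens and private variables. Each core now has strategies $\{0,1,2\}$. Let $\theta_h$ be the table on the edge $ho$, with the strategy of the hub written first. Put

$$u_h=\theta_h(1,1),\qquad W_h=\theta_h(1,2),\qquad\gamma_h=\theta_h(2,1).$$

*Banks at a hub.* Give $h$ a new switch with weight $\alpha_h$ and second weight $\alpha_h'$. For the pair $(1,0)$, the center contributes $u_h$ to $\Delta$ by playing $1$, and $W_h$ by playing $2$. No constraint contains both ports. A single bank for this pair can therefore require

$$b<0,\qquad b+\alpha_h>0,$$

$$b+\alpha_h+\sum_Az>0\ \text{ for each constraint }\sum_Az\ge0,$$

$$b+\sum_Az<0\ \text{ for each constraint }\sum_Az\le0 .$$

These imply that $\alpha_h>0$ and that every constraint of $h$ holds within error $\alpha_h$. Add the comparison $\alpha'_h-\alpha_h>0$ for the pair $(2,1)$, and the comparison $\gamma_h>\alpha_h'$ for the pair $(2,0)$.

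*Banks at the center.* Give $o$ a new switch with weight $\epsilon$ and second weight $\epsilon'$, and another with weight $u^*$. A hub that plays $1$ contributes $u_h$ for the pair $(1,0)$ and $W_h$ for the pair $(2,0)$. A hub that plays $2$ contributes $\gamma_h$ for the pair $(1,0)$. Comparisons can thus impose

$$\begin{aligned}
&\gamma_h<\epsilon\ \text{ and }\ |u_h-u^*|<\epsilon\ \text{ for all }h&&\text{using the pair }(1,0),\\
&\Big|\sum_{h\text{ left}}W_h-\sum_{h\text{ right}}W_h\Big|<\epsilon'&&\text{using the pair }(2,0),\\
&\epsilon-\epsilon'>0&&\text{using the pair }(1,2).
\end{aligned}$$

Now $\epsilon>0$, and all the errors are below $\epsilon$.

It remains to make $\epsilon/u^*$ tiny. By Bertrand's postulate, choose a prime $p\in[2\sqrt\nu,5\sqrt\nu]$. Give $o$ new switches with weights $e_1,\dots,e_4$ and $z_0,\dots,z_{4\nu}$, and switches for the variables that Lemma 2 introduces for the $z_l$. Using comparisons for the pair $(1,0)$, require each defining equation of Lemma 2 to hold with error less than $\epsilon$. Also require

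$$e_1,\dots,e_4>\epsilon,\qquad z_0>e_1+\dots+e_4,\qquad z_{l+1}>[pz_l]\ \ (0\le l<4\nu),\qquad u^*>z_{4\nu}.$$

The whole design has $O(\nu)$ cores, switches and banks.

*A feasible assignment gives a solution.* Place the tokens as in the assignment, and attach every other switch to its own core. Take

$$\epsilon'=1,\quad\alpha_h=2,\quad\alpha'_h=3,\quad\gamma_h=4,\quad\epsilon=5,\quad e_i=6,\quad z_0=25,\quad z_{l+1}=pz_l+1,\quad u^*=z_{4\nu}+1 .$$

Satisfy the defining equations exactly, and multiply the feasible assignment by $u^*$. With offset $-1$ in the main bank of each hub, all the strict inequalities hold. Also $\theta_h(1,1)=u^*>0$.

*A solution gives feasibility.* We have $z_0>4\epsilon$. If $z_l>4\epsilon$, then Lemma 2 gives

$$z_{l+1}>pz_l-2p\epsilon>\tfrac p2z_l\ge\sqrt\nu\,z_l .$$

By induction, $u^*>\nu^{2\nu}\epsilon\ge(\nu+1)!\,\epsilon$.

Fix the placement of the tokens given by the solution. The hub constraints and (3) form a system $P\mathbf z\ge\mathbf d$ in $\nu$ variables, with all entries in $\{0,\pm1\}$. After division by $u^*$, the solution violates each row by less than $1/(\nu+1)!$. The linear program

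$$\min\{\tau:\ P\mathbf z+\tau\mathbf 1\ge\mathbf d,\ \tau\ge0\}$$

therefore has an optimum $\tau^*<1/(\nu+1)!$.

This optimum is attained throughout some minimal face, which is an affine space defined by linearly independent tight rows. Choose a nonsingular square submatrix using all these rows, and set the remaining coordinates to zero. By Cramer's rule, $\tau^*$ is an integer divided by a determinant of absolute value at most $(\nu+1)!$. Hence $\tau^*=0$, and the hub system is feasible.

Lemma 1(i) now gives an equivalent instance of $\mathrm{TPG}(3,0)$ with $O(\nu)$ players.

**Step 5: conclusion.** Combining Lemma 3 with Step 3 or Step 4 reduces a sparse formula to $2^{o(N)}$ instances. Each has length polynomial in $N$ and has $n=O(N/\log N)$ players, so $n\log n=O(N)$. An $O^*(2^{o(n\log n)})$ algorithm would decide the formula in time $2^{o(N)}$, contrary to ETH. $\square$

## D Proof of Theorem 2

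**Theorem 2 (restated).** *Under SETH, context-free realizability with unrestricted strategy sets has no $O^*(n^{(1-\epsilon)n})$ algorithm for any $\epsilon>0$.*

*Proof.* Take a CNF formula on $N$ variables, with $N$ large. Let $g=\lfloor\log_2(N/\log_2^2N)\rfloor$, and split the variables into $r=\lceil N/g\rceil$ groups of size at most $g$.

Let $K$ be a star with center $o$ and $H=2^g$ hubs, indexed by $\{0,1\}^g$. The index of a hub can be read as an assignment to any group, ignoring surplus bits. There is one switch per group. Attaching it to hub $h$ will mean that the group receives the assignment $h$.

**The design.** Each hub has the strategies $0$, $1$, $*$, and one strategy $\langle i\rangle$ for each group $i$. The center has the strategies $0$, $1$, and one strategy for each clause $C$. As before, $\theta_h$ is the table on the edge $ho$, with the strategy of the hub first. Let $Y(a,\rho)$ be the profile in which all hubs play $a$, the center plays $\rho$, and switch $i$ plays $1$ iff $a=\langle i\rangle$.

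For each clause $C$, the center owns a bank for the pair $(C,0)$, with tests $(Y(*,C),+,1)$ and $(Y(0,0),-,1)$. This bank is equivalent to

$$\sum_h\theta_h(*,C)\ge2. \tag{8}$$

For each hub $h$ and clause $C$, form a list $a_0,\dots,a_{k+1}$ as follows. Its ends are $a_0=*$ and $a_{k+1}=0$. The $k\le r$ entries between them are the strategies $\langle i\rangle$ for which assigning $h$ to group $i$ satisfies $C$.

For $0\le l\le k$, hub $h$ owns a bank for the pair $(a_{l+1},a_l)$, with tests $(Y(a_{l+1},C),+,1)$ and $(Y(a_l,0),-,1)$. This bank is equivalent to

$$\theta_h(a_{l+1},C)-\theta_h(a_l,C)+R_l\ge2, \tag{9}$$

where

$$R_l=\sum_{i\text{ attached to }h}\big[\theta_{hi}(a_{l+1},1)-\theta_{hi}(a_l,1)\big]\big(\mathbb I[a_{l+1}=\langle i\rangle]-\mathbb I[a_l=\langle i\rangle]\big).$$

**A solution gives a satisfying assignment.** Assign each group according to the hub of its switch, or arbitrarily if the switch is attached to $o$. Suppose a clause $C$ is not satisfied. Then no hub holds a switch that appears in its list for $C$, so every $R_l$ for this clause vanishes. Summing (9) over $l$ gives $\theta_h(*,C)<\theta_h(0,C)=0$ for every $h$. This contradicts (8).

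**A satisfying assignment gives a self-enforcing solution.** Attach each switch to a hub that encodes the values of its group. Put $\Lambda=2+2H(r+1)$ and $\theta_{hi}(a,1)=\Lambda\,\mathbb I[a=\langle i\rangle]$. Then $R_l\ge0$ always, and $R_l\ge\Lambda$ when $a_{l+1}$ names a switch attached to $h$.

Set $\theta_h(1,1)=2$. Along the list for each $h$ and $C$, set $\theta_h(a_l,C)=-2(k+1-l)$. Let all other entries be zero. Then (D1) and (9) hold.

For each clause $C$, choose a group $i$ that satisfies it. Let $h$ be the hub of that group, and write $\langle i\rangle=a_{l^*}$ in the list for $h$ and $C$. Add $\Lambda$ to $\theta_h(a_l,C)$ for all $l<l^*$. This changes (9) only at $l=l^*-1$, where the loss of $\Lambda$ is covered by $R_l\ge\Lambda$. The left side of (8) is now at least $\Lambda-2H(r+1)=2$. We thus have a solution, and it is self-enforcing by the definition of $Y$.

**Counting.** Apply Lemma 1(ii), taking $q$ to be the number of banks plus the size of the largest strategy set. We obtain in polynomial time a context-free training set that is realizable iff the formula is satisfiable. Since $H\le N/\log_2^2N$, it has

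$$n=r+O(H)=(1+o(1))\frac N{\log_2N}$$

players, and so $n\log_2n\le(1+o(1))N$. For $0<\epsilon<1$, an $O^*(n^{(1-\epsilon)n})$ algorithm would decide CNF formulas of every width in time $O^*(2^{(1-\epsilon/2)N})$. This contradicts SETH. $\square$
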